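# A Shtarkov Formula for Adaptive Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed Share has optimal adaptive regret against $N$ experts with arbitrary mix losses. We ask what takes its place for a given class of experts, such as all constant rebalanced portfolios. For mixable games with finitely many outcomes, we show that the minimax adaptive regret is the logarithm of the eigenvalue of a nonlinear restart operator. The eigenvector yields a minimax algorithm, and Fixed Share is a special case.

We then prove that the cost of a single switch determines the minimax adaptive regret up to a logarithmically smaller term. This gives a converse to the known implication from adaptive regret to tracking regret. Finally, we compute the minimax adaptive regret up to $o(1)$ for universal coding and universal portfolios, and for every finite set of memoryless sources or portfolios. The constant term involves the explosion time of a quadratic differential equation.

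**Keywords:** online learning, adaptive regret, Fixed Share, normalised maximum likelihood, universal portfolios

## 1. Introduction

In online prediction Learner forecasts outcomes one at a time, and his loss is compared with that of the best expert in some class. For classical regret under log loss, the best possible performance is known for every class. Shtarkov (1987) showed that the minimax regret is the logarithm of the maximised likelihood summed over all data sequences, and that normalised maximum likelihood (NML) attains it. The familiar bound $\ln N$ corresponds to $N$ experts that never agree. Liu et al. (2024) extended the formula to side information.

Adaptive regret (Littlestone and Warmuth, 1994; Hazan and Seshadhri, 2009) makes the same comparison on every time interval. Let $V_T$ be the smallest regret bound that an algorithm can guarantee on all subintervals of $[1,T]$ at once. Adamskiy et al. (2016) solved the case of $N$ experts with arbitrary mix losses: every Pareto optimal guarantee belongs to an instance of Fixed Share (Herbster and Warmuth, 1998). Their results give $V_T=\ln((N-1)T+1)$.

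This is the adaptive counterpart of $\ln N$. What is the adaptive counterpart of Shtarkov's formula? For structured classes there are upper bounds from specialists (Freund et al., 1997), restarts (Hazan and Seshadhri, 2009) and covering numbers (Rakhlin et al., 2011). We know of no earlier characterisation of the minimax value.

**Our results.** We answer the question at three levels of explicitness.

1. We show that $e^{V_T}$ is the eigenvalue of a restart operator. The minimax algorithm is NML for a class defined in terms of the algorithm itself.

2. We remove the self-reference. For a quantity $W$ that measures the cost of one switch,
$$\ln W-\ln(1+\ln W)\;\le\;V_T\;\le\;\ln W+\ln 12 .$$
Neither side can be improved by more than a constant. It follows that tracking one switch from an arbitrary starting situation is as hard as adaptivity, up to a factor of two and an additive constant.

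3. We evaluate $V_T$ up to $o(1)$ for memoryless sources and constant rebalanced portfolios.

Here are two instances of the last result. Against the two portfolios $(p,1-p)$ and $(1-p,p)$, where $p>1/2$,
$$V_T=\ln T+\ln\frac{(2p-1)^2}{p}+o(1). \tag{1}$$
Against all portfolios on $N$ stocks,
$$V_T=\frac{N-1}{2}\ln\frac{T}{2\pi}+\ln\frac{\pi^{N/2}}{\Gamma(N/2)}+\ln\frac{2T}{(N+1)\tau_N}+o(1), \tag{2}$$
where $\tau_N\in(1,\infty)$ is an explosion time defined in Section 5. The first two terms of (2) are the classical minimax regret, so the third is the price of adaptivity.

**Outline.** Section 2 fixes the protocol. Sections 3, 4 and 5 prove the three results in turn. Two technical lemmas are proved in the appendices.

## 2. Setup

Let $Y$ be a finite set of outcomes. Let $\Lambda\subseteq[0,\infty)^Y$ be a compact convex set containing a strictly positive vector. The horizon $T$ is known.

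---
**Protocol 1** Prediction in a mixable game

**for** $t=1,\dots,T$ **do**
  Learner announces $\gamma_t\in\Lambda$
  Reality announces $y_t\in Y$
  Learner suffers loss $-\ln\gamma_t(y_t)$
**end for**

---

Log loss is the case where $\Lambda$ is the probability simplex. For an $\eta$-mixable loss, let $\Lambda$ consist of the nonnegative vectors lying below $e^{-\eta\cdot\text{loss}}$ for some prediction. Convexity of this set is mixability, and all regrets are multiplied by $\eta$. Mix loss with arbitrary loss vectors is treated in Section 5.1.

A *situation* is a string $v$ of at most $T$ outcomes. A *strategy* $P$ chooses a prediction $P(\cdot\mid v)\in\Lambda$ in each situation of length less than $T$. We write $P(z\mid v)$ for the product of its predictions along a continuation $z$ of $v$, and omit $v$ when it is empty. The *experts* form a set $\mathcal P$ of strategies, possibly infinite. Put
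$$\bar P(z\mid v):=\sup_{P\in\mathcal P}P(z\mid v).$$
We make two standing assumptions.

- **(A1)** Every outcome is possible for some expert: $\bar P(y\mid v)>0$ for all $v$ and $y\in Y$.
- **(A2)** No expert makes a prediction $\gamma$ such that $\gamma\le c\gamma'$ for some $\gamma'\in\Lambda$ and $c<1$.

The second says that no expert's prediction can be improved by a fixed amount on all outcomes. It is automatic for log loss.

A strategy $Q$ has regret at most $\ln\kappa$ on every interval exactly when
$$\bar P(z\mid v)\le\kappa\,Q(z\mid v)\qquad\text{for all }v,z\text{ with }|vz|\le T. \tag{3}$$
Let $K_T$ be the infimum of the achievable $\kappa$, so that $V_T=\ln K_T$.

We need a substitute for summation that works in every game, and we use upper prices in the style of Shafer and Vovk (2001). The *price* $q[v]$ of a function $q:Y^T\to[0,\infty)$ in situation $v$ is defined by $q[x]:=q(x)$ for $x\in Y^T$ and
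$$q[v]:=\min\{c\ge0:\text{ some }\gamma\in\Lambda\text{ has }q[vy]\le c\gamma(y)\text{ for all }y\in Y\}. \tag{4}$$
We write $\|q\|$ for the price in the empty situation. For log loss, $q[v]$ is the sum of $q$ over the extensions of $v$.

The step (4) is monotone, positively homogeneous and, by convexity of $\Lambda$, subadditive. Hence $q\mapsto q[v]$ has these properties too, and is continuous. Also $\|q\|>0$ unless $q=0$. Induction gives two further facts.

- **(P1)** The minimisers in (4) form a strategy $Q$ with $q[vz]\le q[v]\,Q(z\mid v)$. We call it the strategy *derived from* $q$.
- **(P2)** If a strategy $Q$ satisfies $q\le cQ$ on $Y^T$, then $q[v]\le cQ(v)$ for all $v$.

Thus $\ln\|q\|$ is the minimax regret against the benchmark loss $-\ln q$. For log loss and $q=\bar P$, this is Shtarkov's formula. By (A2), the function $vz\mapsto P(z\mid v)$ has price exactly $1$ at $v$ for every expert $P$.

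## 3. The Exact Minimax Adaptive Regret

Define the *restart operator* on functions $q:Y^T\to[0,\infty)$ by
$$(Mq)(x):=\max_{x=vz}\;q[v]\,\bar P(z\mid v). \tag{5}$$
The maximum is over all $T+1$ ways to split $x$. The benchmark $Mq$ follows $q$ up to the best moment in hindsight and then hands over to the best expert. The operator is continuous, monotone, positively homogeneous and subadditive, and $Mq\ge q$.

### 3.1 Adaptive Regret Is an Eigenvalue

**Lemma 1** *If a strategy $Q$ satisfies (3), then $q(x):=Q(x)$ is strictly positive and $Mq\le\kappa q$. Conversely, if $q\ne0$ and $Mq\le\kappa q$, then $q$ is strictly positive and the strategy derived from $q$ satisfies (3).*

**Proof** In the first statement, positivity follows from (A1). By (P2),
$$q[v]\bar P(z\mid v)\le Q(v)\,\kappa\,Q(z\mid v)=\kappa\,q(vz).$$

For the converse, fix $v$, $z$ and an expert $P$. Every completion $z'$ of $vz$ satisfies $\kappa\,q(vzz')\ge q[v]P(z\mid v)P(z'\mid vz)$. Taking prices at $vz$, and then the supremum over $P$, gives
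$$\kappa\,q[vz]\ge q[v]\bar P(z\mid v).$$
Starting from $\|q\|>0$ and using (A1), we find that all prices are positive. Now (P1) gives (3). ∎

**Theorem 2** *The restart operator has a nonnegative eigenvector. Every such eigenvector has eigenvalue $K_T$, and the strategy derived from it is minimax for adaptive regret. Moreover,*
$$K_T=\min_{q>0}\max_x\frac{Mq(x)}{q(x)}=\max_{f\ge0,\,f\neq0}\ \min_{x:f(x)>0}\frac{Mf(x)}{f(x)}. \tag{6}$$

**Proof** We use the Collatz–Wielandt argument of nonlinear Perron–Frobenius theory (Lemmens and Nussbaum, 2012). By Brouwer's theorem, the map $q\mapsto Mq/\sum_xMq(x)$ has a fixed point in the simplex on $Y^T$. This is an eigenvector. By Lemma 1, any nonnegative eigenvector is positive, and its derived strategy satisfies (3) with $\kappa$ equal to the eigenvalue. So the eigenvalue is at least $K_T$.

Now suppose that $Mf\ge\kappa' f$ with $f\ne0$, and that $Mq\le\kappa q$ with $q>0$. Scale $f$ so that $f\le q$ with equality at some $x$. Then
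$$\kappa'f(x)\le Mf(x)\le Mq(x)\le\kappa q(x)=\kappa f(x),$$
so $\kappa'\le\kappa$. By Lemma 1 this holds for every achievable $\kappa$, whence $\kappa'\le K_T$. Thus every eigenvector has eigenvalue $K_T$ and attains both extrema in (6). ∎

Formula (6) supplies certificates in both directions: any $q$ proves an upper bound and any $f$ proves a lower bound.

### 3.2 Example: Fixed Share

Take log loss on $N$ outcomes, and let expert $n$ always predict outcome $n$ with certainty. By Lemma 6 below, this game has the same value as that of Adamskiy et al. (2016).

Put $D_t:=(N-1)t+1$. Let $q$ be the Markov chain that starts uniformly and, at time $t\ge2$, moves to each other outcome with probability $1/D_t$. It stays put with probability $D_{t-1}/D_t$. This is Fixed Share with switching rate $(N-1)/D_t$.

Only constant strings $z$ contribute to (5). If $z$ is the whole last run of $x$, then $q(x)/q[v]$ telescopes to $1/D_T$. If $z$ starts later in that run, at time $t$, it equals $D_{t-1}/D_T$. Hence $Mq=D_Tq$. So Fixed Share is an eigenvector, and $K_T=(N-1)T+1$.

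## 4. One Switch Suffices

The eigenvalue depends on arbitrarily many iterations of $M$. In this section we show that one iteration nearly determines it.

### 4.1 The One-Switch Constant

For a situation $v$, define $M_vf$ on the extensions of $v$ as in (5), allowing only splits at or after $v$. Call a nonnegative function $f$ *modest at $v$* if
$$f[v]\le1\qquad\text{and}\qquad f(vz)\le\bar P(z\mid v)\quad\text{for all }vz\in Y^T.$$
For log loss, this describes a subprobability that never beats the best expert. Any single expert is modest, and so are mixtures of experts and NML. The *one-switch constant* is
$$W:=\sup\{(M_vf)[v]:\ v\text{ a situation},\ f\text{ modest at }v\}\ \ge 1.$$

**Theorem 3** *For every class of experts,*
$$\frac{K_T}{12}\;\le\;W\;\le\;K_T(1+\ln K_T).$$
*In particular, $\ln W-\ln(1+\ln W)\le V_T\le\ln W+\ln12$.*

**Proof** *The right inequality.* Write $K=K_T$. Let $Q$ be minimax and let $f$ be modest. We take $v$ empty, since in any other situation the same argument applies to the remaining game.

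From $f\le\bar P\le KQ$ and (P2) we get
$$\rho(x):=\max_{w\text{ a prefix of }x}\frac{f[w]}{Q(w)}\le K.$$
By (3), $Mf\le KQ\rho$. We price $Q\rho$ by the stopping and mixing method used for lookback options by Dawid et al. (2011).

The strategy $F$ derived from $f$ satisfies $F(w)\ge f[w]$. For $a\ge1$, follow $F$ until the first $w$ with $f[w]\ge aQ(w)$, and follow $Q$ afterwards. This strategy has likelihood at least $aQ(x)$ whenever $\rho(x)\ge a$. Hence $\|Q\mathbf 1_{\{\rho\ge a\}}\|\le1/a$. Since $\rho\le1+\int_1^K\mathbf 1_{\{\rho\ge a\}}\,da$, subadditivity gives $\|Q\rho\|\le1+\ln K$.

*The left inequality.* Let $\lambda:=1/(8W)$, and let $f_0$ be the likelihood of any expert. For $|v|=t$ put $B(v):=f_t[v]$, and for $t<T$ define
$$f_{t+1}(vz):=\max\bigl\{f_t(vz),\ \lambda B(v)\bar P(z\mid v)\bigr\}. \tag{7}$$
This tops every expert up to a fraction $\lambda$ of the current total, much as in the projection update of Herbster and Warmuth (2001). Let $q:=f_T$. We claim that
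$$q[v]\le\tfrac32B(v)\qquad\text{for all }v. \tag{8}$$
Given this, (7) yields $q(vz)\ge\frac23\lambda\,q[v]\bar P(z\mid v)$. So $Mq\le12Wq$, and Lemma 1 applies.

We prove (8) by backward induction. For $|v|=T$ we have $q[v]=B(v)$. Let $|v|=t<T$ and $f:=f_t$. By construction, $f(vz)=\sup_Pc_PP(z\mid v)$ for some coefficients $c_P\ge0$ that do not depend on $z$. Taking prices shows that $c_P\le B(v)$. So $f$ is $B(v)$ times a function modest at $v$, and
$$J:=2\lambda M_vf\qquad\text{satisfies}\qquad J[v]\le B(v)/4 .$$

Follow any path from $v$. Stop at the first situation $w$ with $B(w)>2f[w]$, or at time $T$ if there is none. The stop comes strictly after $v$. Every term introduced by (7) from $v$ until just before the stop is at most $J$. Therefore $f_{|w|}\le f+J$ on the extensions of $w$, and
$$B(w)\le f[w]+J[w].$$
If $|w|=T$, then $q[w]=B(w)$. Otherwise $B(w)>2f[w]$, which forces $B(w)<2J[w]$, and the induction hypothesis gives $q[w]\le B(w)+J[w]$. In both cases
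$$q[w]\le f[w]+2J[w].$$
Since the step (4) is monotone, homogeneous and subadditive, this inequality propagates from the stopping situations back to $v$. There it gives (8).

Finally, the lower bound on $V_T$ is trivial if $K\ge W$. Otherwise it follows from $W\le K(1+\ln W)$. ∎

### 4.2 Both Bounds Are Tight

In the example of Section 3.2, a modest function is a subprobability on the $N$ constant sequences. If $f$ is concentrated on one of them, then $\|Mf\|$ counts the sequences that follow it for a while and are constant thereafter. By subadditivity, $W=(N-1)T+1=K_T$.

For the other extreme, take binary log loss and $T=2n$. Expert $P_0$ always predicts $0$ with certainty. For each $z\in\{0,1\}^n$, expert $P_z$ predicts uniformly for $n$ rounds and then predicts the bits of $z$ with certainty.

Let $Q$ be uniform on the first half. On the second half, let it be the equal mixture of the uniform distribution and the point mass at $0^n$. Then (3) holds with $\kappa=2^{n+1}$. On the other hand, $MP_0(x)\ge2^{s-n}$ if the first half of $x$ begins with exactly $s$ zeros. Summing over $x$ gives
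$$W\ge2^n(n/2+1)\ge\tfrac14K_T(1+\ln K_T).$$

### 4.3 Tracking Implies Adaptivity

Adamskiy et al. (2016) derive tracking bounds by adding up adaptive bounds over blocks, and Wang et al. (2026) study how far this implication extends to dynamic regret. For minimax values it can be reversed.

Let $R_m$ be the minimax regret against sequences of experts with at most $m$ blocks, maximised over the situation in which play begins.

**Corollary 4** *We have $R_m\le mV_T$ for every $m$, and*
$$\tfrac12R_2\;\le\;V_T\;\le\;R_1+R_2+\ln12\;\le\;2R_2+\ln12 .$$

**Proof** The first claim follows by summing over blocks. If $f$ is modest at $v$, then $f(vzz')\le\bar P(z\mid v)\bar P(z'\mid vz)$, so $f[vz]\le e^{R_1}\bar P(z\mid v)$. Thus $M_vf$ is at most $e^{R_1}$ times the best two-block likelihood. This gives $W\le e^{R_1+R_2}$. ∎

**Corollary 5** *A finite class of experts, defined for all times, has $\sup_TV_T<\infty$ if and only if each pair of its members does.*

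**Proof** Only the "if" direction needs proof. Let $W'$ be the maximum, over situations $v$ and experts $P,P'$, of the price at $v$ of
$$x\mapsto\max_{x=vzz'}P(z\mid v)P'(z'\mid vz).$$
A modest function is at most $\sum_PP(\cdot\mid v)$, so $W\le|\mathcal P|^2W'$. Also $W'$ is at most the largest one-switch constant of a pair. That is bounded by the right inequality of Theorem 3, whose proof used (A1) only to have $Q>0$.

Positivity can be arranged for a pair that fails (A1). At time $t$, mix a fixed positive prediction into $Q$ with weight $2^{-t}$. This costs a constant factor in (3). ∎

**Discussion.** For log loss with positive probabilities, these quantities are known in harmonic analysis. Condition (3) for one expert $P$ says that $Q/P$ is a martingale $A_1$ weight with respect to $P$, with constant at most $\kappa$. The number $W'$ is the largest Fujii–Wilson $A_\infty$ constant of a ratio $P/P'$ with respect to $P'$ (see Hytönen and Pérez, 2013). Building $A_1$ weights from a maximal operator goes back to Rubio de Francia (1984), and our proof of (8) adapts the principal-cubes stopping argument of that field.

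## 5. Memoryless Sources and Portfolios

We now take log loss on $Y=\{1,\dots,N\}$. The experts are the i.i.d. sources $\theta$ in a compact subset $\Theta$ of the simplex $\triangle_N$. We write $\theta(z)$ for the probability of a string and $\bar p(z):=\max_{\theta\in\Theta}\theta(z)$. Distances are in the maximum norm. Note that $K_T$ is nondecreasing in $T$.

### 5.1 Reduction from Mix Loss

Under mix loss, Learner announces $\boldsymbol u_t\in\triangle_N$, Reality announces $\boldsymbol\ell_t\in(-\infty,\infty]^N$, and Learner loses $-\ln\sum_nu_t^ne^{-\ell_t^n}$. A constant rebalanced portfolio plays the same vector $\theta$ in every round. No regret is incurred against a comparator whose loss is infinite. The reduction of Cover and Ordentlich (1996) works on intervals too.

**Lemma 6** *The minimax adaptive mix-loss regret against the portfolios in $\Theta$ equals the minimax adaptive log-loss regret against the sources in $\Theta$.*

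**Proof** Log loss is the special case in which one entry of each $\boldsymbol\ell_t$ is zero and the others are infinite.

Conversely, let $Q$ satisfy (3). Put $X(v):=\prod_se^{-\ell_s^{v_s}}$ and play $u_t^n\propto\sum_{v\in Y^{t-1}}Q(vn)X(v)$. A round in which all losses are infinite is entered into $X$ as if they were all zero; intervals containing such a round carry no regret. On any other interval, let $v$ range over the strings before it and $z$ over the strings within it. The exponential of minus Learner's loss is
$$\frac{\sum_{v,z}Q(vz)X(vz)}{\sum_vQ(v)X(v)}\;\ge\;\frac1\kappa\prod_{t\in[t_1,t_2]}\sum_n\theta(n)e^{-\ell_t^n},$$
because $Q(vz)\ge Q(v)\theta(z)/\kappa$. ∎

### 5.2 The Constant Term

Our result covers classes whose maximised likelihood is asymptotically a mixture.

**Definition 7** *Let $\mu$ be a probability measure on $\Theta$ that is not a point mass, and let $a_n=an^{d/2}$ with $a>0$ and $d\ge0$. The class $\Theta$ is* regular, *with prior $\mu$ and scale $a_n$, if for every $\epsilon>0$ there are $\delta>0$ and a measure $\nu\ge\mu$ on $\Theta$ of mass at most $1+\epsilon$ such that*
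$$(1-\epsilon)\,a_n\int_{|\theta-\hat\theta|\le\delta}\theta(x)\,\mu(d\theta)\;\le\;\bar p(x)\;\le\;a_n\int\theta(x)\,\nu(d\theta) \tag{9}$$
*for all large $n$, all $x\in Y^n$ and all $\hat\theta\in\triangle_N$.*

A finite class with at least two members is regular, with uniform prior and $a_n=|\Theta|$. The next lemma is essentially due to Xie and Barron (2000). Appendix B gives a proof.

**Lemma 8** *The class $\triangle_N$ is regular, with the Dirichlet$(\frac12,\dots,\frac12)$ prior and $a_n=\frac{\pi^{N/2}}{\Gamma(N/2)}\left(\frac n{2\pi}\right)^{(N-1)/2}$.*

The cost of guarding against a switch from $\theta$ to $\theta'$ will be measured by
$$H(\theta,\theta'):=\exp\Bigl(-\sum_{n\ge1}\frac{\omega_n}{n}\Bigr),\qquad \omega_n:=\sum_{z\in Y^n}\min\{\theta(z),\theta'(z)\}.$$
This is the $L$-number of sequential testing (Lorden, 1977). It is also the limiting probability that maximum likelihood locates a change from $\theta$ to $\theta'$ exactly (cf. Hinkley, 1970). It is symmetric, lies in $[0,1]$, and vanishes on the diagonal.

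For $z\in Y^L$, put
$$m_{\theta,\theta'}(z):=\max_{0\le s\le L}\theta(z_{\le s})\theta'(z_{>s}),\qquad H_L(\theta,\theta'):=\sum_{z\in Y^L}m_{\theta,\theta'}(z).$$
The following lemma is proved in Appendix A. Part (b) says that a single rule, knowing neither source, almost never reports a false change and locates true changes nearly as well as possible.

**Lemma 9** *(a) The function $H$ is continuous, and positive off the diagonal. As $L\to\infty$ through the powers of two, $H_L/L\to H$ uniformly.*

*(b) For all $\epsilon,\delta>0$ there is $c>0$ with the following property. For all large $L$ there are a partition of $Y^L$ into sets $E_*,E_0,\dots,E_L$ and a map $\hat\theta:Y^L\to\triangle_N$ such that, for all $\theta,\theta'$, we have $\theta(E_*)\ge1-e^{-cL}$ and*
$$\sum_{s=0}^L\sum_{z\in E_s}\theta(z_{\le s})\theta'(z_{>s})\mathbf 1_{\{|\theta'-\hat\theta(z)|\le\delta\}}\ \ge\ L\bigl(H(\theta,\theta')-\epsilon\bigr).$$

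Let $(\mathcal Hg)(\theta):=\int H(\theta,\theta')g(\theta')\,\mu(d\theta')$. In the Banach space $C(\Theta)$, consider the equation
$$\frac{d}{dr}G_r=G_r\cdot\mathcal HG_r,\qquad G_0=1. \tag{10}$$
Its right-hand side is Lipschitz on bounded sets, so there is a maximal solution on some interval $[0,\tau)$. We call $\tau$ the *explosion time*.

**Theorem 10** *For a regular class, with $A_T:=\sum_{n\le T}a_n$,*
$$V_T=\ln A_T-\ln\tau+o(1).$$

To interpret (10), think of $G_r(\theta)$ as the weight needed to follow $\theta$ for the remaining rescaled time $r$ while guarding against all switches. A switch to $\theta'$ must be guarded in proportion to the whole current weight, which gives the factor $G_r(\theta)$. The new expert must be guarded in turn, which gives the factor $G_r(\theta')$.

### 5.3 Proof of Theorem 10

We first collect three properties of (10). Put
$$h:=\min_\theta\mathcal H1(\theta)>0,\qquad Z(g):=\exp\int\ln g\,d\mu .$$
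The solution satisfies $G_r\ge1$. By symmetry of $H$ and Jensen's inequality,
$$\frac d{dr}\ln Z(G_r)=\int G_r\,\mathcal H1\,d\mu\ \ge\ h\int G_r\,d\mu\ \ge\ hZ(G_r).$$
So $\tau\le1/h$. Comparing $\|G_r\|_\infty$ with the solution of $y'=(\max\mathcal H1)\,y^2$ gives a bound in the other direction:
$$\min\mathcal H1\;\le\;1/\tau\;\le\;\max\mathcal H1. \tag{11}$$

Second, $\frac d{dr}\ln G_r(\theta)\le\int G_r\,d\mu$ for every $\theta$. Hence $Z(G_r)\ge\|G_r\|_\infty^h$, and
$$Z(G_r)\to\infty\qquad\text{as }r\uparrow\tau. \tag{12}$$

Third, Euler's method converges, in the following form.

**Fact 11** *For each $r<\tau$ there is $\eta>0$ with the following property. Let $\mathcal H'$ be a linear operator on $C(\Theta)$ within $\eta$ of $\mathcal H$ in operator norm. Let $\Delta_b\in[0,\eta]$ and $r_b:=\Delta_1+\dots+\Delta_b$. Starting from $g_0=1$, use either of the recursions*
$$g_b=g_{b-1}(1+\Delta_b\mathcal H'g_{b-1}),\qquad g_b=g_{b-1}/(1-\Delta_b\mathcal H'g_{b-1}).$$
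*Then $\|g_b-G_{r_b}\|_\infty\le1/2$ whenever $r_b\le r$.*

**Proof** Let $e_b$ be this error. For small $\eta$, and as long as $e_{b-1}\le1$, we have $e_b\le(1+C\Delta_b)e_{b-1}+C\eta\Delta_b$, where $C$ depends only on $\|G_r\|_\infty$. So $e_b\le\eta e^{Cr}$. ∎

#### 5.3.1 The Upper Bound

Fix $0<r<\tau$ and put $\kappa:=A_T/r$. We show that $K_T\le\kappa$ for all large multiples $T$ of a fixed block length $L$. This suffices, since $K_T$ is monotone, $A_{T+L}/A_T\to1$, and $r$ is arbitrary.

Take $\eta$ from Fact 11, applied at a time between $r$ and $\tau$. By Lemma 9(a), we can choose $\nu$ and then $L$ so that (9) holds for $n\ge L$ and the operator
$$(\mathcal H^+g)(\theta):=\int\frac{H_L(\theta,\theta')+1}{L}\,g(\theta')\,\nu(d\theta')$$
is within $\eta$ of $\mathcal H$. Number the blocks $b=1,\dots,T/L$ from the end, and set
$$\Delta_b:=La_{bL}/\kappa,\qquad g_0:=1,\qquad g_b:=g_{b-1}/(1-\Delta_b\mathcal H^+g_{b-1}).$$
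As $T\to\infty$ we have $\sum_b\Delta_b\to r$ and $\max_b\Delta_b\to0$. By Fact 11 the $g_b$ are uniformly bounded. So for large $T$,
$$g_b-g_{b-1}=g_b\,\Delta_b\mathcal H^+g_{b-1}\le N^{-L}g_b. \tag{13}$$

Define functions $q_{b,\theta}$ on $Y^{bL}$ by $q_{0,\theta}:=1$ and, for $z\in Y^L$ and $x\in Y^{(b-1)L}$,
$$q_{b,\theta}(zx):=\theta(z)\,q_{b-1,\theta}(x)+\frac{a_{bL}}{\kappa}\,g_b(\theta)\int\bigl(m_{\theta,\theta'}(z)+N^{-L}\bigr)\,q_{b-1,\theta'}(x)\,\nu(d\theta').$$
We prove by induction that
$$q_{b,\theta}\ge\theta,\qquad\|q_{b,\theta}\|=g_b(\theta),\qquad Mq_{b,\theta}\le\kappa\,q_{b,\theta}.$$
The case $b=0$ holds once $\kappa\ge1$. In the induction step, the first claim is immediate and the second is the equality in (13).

For log loss, the third claim is a family of linear inequalities, one for each string and split. Those for splits after $s\ge L$ outcomes hold because $q_{b,\theta}(z\,\cdot)$ is a nonnegative mixture of the $q_{b-1,\theta'}$. Consider $s<L$. The second term of $q_{b,\theta}$ has total mass $g_b(\theta)-g_{b-1}(\theta)$, so (13) gives
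$$q_{b,\theta}[z_{\le s}]\le g_b(\theta)\bigl(\theta(z_{\le s})+N^{-L}\bigr).$$
Also $m_{\theta,\theta'}(z)+N^{-L}\ge(\theta(z_{\le s})+N^{-L})\,\theta'(z_{>s})$. Therefore
$$\kappa\,q_{b,\theta}(zx)\ \ge\ q_{b,\theta}[z_{\le s}]\;a_{bL}\int\theta'(z_{>s}x)\,\nu(d\theta')\ \ge\ q_{b,\theta}[z_{\le s}]\;\bar p(z_{>s}x).$$
The last step is the right inequality of (9) with $n=bL$. It passes to shorter strings by summing, for each source separately, over their extensions. This completes the induction, and Lemma 1 gives $K_T\le\kappa$.

#### 5.3.2 The Lower Bound

Fix $r>\tau$, and suppose that $K_T\le\kappa:=A_T/r$ for arbitrarily large $T$.

Choose $D\geq 1$ with $2\cdot4^{1/h}/D<(r-\tau)/2$. By (12), choose $r'<\tau$ with $Z(G_{r'})>2D$. Take $\eta$ from Fact 11 at time $r'$, and choose $\epsilon>0$ with $3\epsilon\le\min\{\eta,h/2\}$. Take $\delta$ from Definition 7, and apply Lemma 9(b) with $L:=\lfloor\sqrt T\rfloor$. Put $\sigma:=1-e^{-cL}$, so that $\sigma^L\ge1-\epsilon$ for large $T$.

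Let $\mathcal H^-$ be the operator with kernel $(1-\epsilon)^2\max\{H-\epsilon,0\}$ with respect to $\mu$. This kernel is symmetric, nonnegative, and lies between $H-3\epsilon$ and $H$. Set $\Delta_1:=0$ and $\Delta_b:=La_{(b-1)L}/\kappa$ for $2\le b\le L$, and define
$$g_0:=1,\qquad g_b:=g_{b-1}(1+\Delta_b\mathcal H^-g_{b-1}).$$
Then $\sum_b\Delta_b\to r$ and $\max_b\Delta_b=O(1/L)$.

*Claim.* Let $b\le L$. Suppose that $q$ on $Y^{bL}$ satisfies $Mq\le\kappa q$, and that $q\ge\int\theta(\cdot)\,\xi(d\theta)$ for a finite measure $\xi$ on $\Theta$. Then $\|q\|\ge\sigma^b\int g_b\,d\xi$.

This is clear for $b=0$. For the induction step, note that for each $z\in Y^L$ the function $q(z\,\cdot)$ again satisfies $Mq\le\kappa q$. It dominates the mixture with measure $\theta(z)\xi(d\theta)$. Applying the induction hypothesis and summing over the ends of $z$ gives
$$q[z_{\le s}]\ge\sigma^{b-1}\int g_{b-1}(\theta)\,\theta(z_{\le s})\,\xi(d\theta)\qquad(0\le s\le L). \tag{14}$$
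In particular,
$$\sum_{z\in E_*}q[z]\ge\sigma^b\int g_{b-1}\,d\xi. \tag{15}$$
This settles $b=1$.

For $b\ge2$ and $z\in E_s$ we use the restart inequality $\kappa\,q(zx)\ge q[z_{\le s}]\,\bar p(z_{>s}x)$. The string $z_{>s}x$ has length at least $(b-1)L$. By the left inequality of (9), $q(z\,\cdot)$ therefore dominates the mixture with measure
$$(1-\epsilon)\frac{\Delta_b}{L}\;q[z_{\le s}]\;\theta'(z_{>s})\,\mathbf 1_{\{|\theta'-\hat\theta(z)|\le\delta\}}\;\mu(d\theta').$$
Apply the induction hypothesis to this measure, using $\sigma^{b-1}\ge1-\epsilon$. Then insert (14) and sum by Lemma 9(b). The result is
$$\sum_{s=0}^L\sum_{z\in E_s}q[z]\ \ge\ \sigma^{b-1}\Delta_b\int g_{b-1}\,\mathcal H^-g_{b-1}\,d\xi .$$
Adding (15) proves the claim.

Since $K_{L^2}\le\kappa$, there is a $q$ on $Y^{L^2}$ with $\|q\|=1$ and $Mq\le\kappa q$. It satisfies $q\ge\bar p/\kappa$, so the claim applies with $\xi=\mu/\kappa$. Writing $Z_b:=Z(g_b)$, we obtain
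$$Z_L\le\int g_L\,d\mu\le2\kappa. \tag{16}$$

We now show that $Z_b$ grows too quickly for this. Let $I:=\int g_{b-1}\,d\mu\ge Z_{b-1}$. The function $\mathcal H^-g_{b-1}/I$ takes values in $[0,1]$, and by symmetry its $\mu$-mean is at least $h/2$. Since $\ln(1+ty)\ge t\ln(1+y)$ for $t\in[0,1]$ and $y\ge0$,
$$Z_b\ \ge\ Z_{b-1}(1+\Delta_bI)^{h/2}\ \ge\ Z_{b-1}(1+\Delta_bZ_{b-1})^{h/2}.$$
For large $T$, Fact 11 gives $Z_b\ge Z(G_{r_b})/2\ge D$ at the last $b$ with $r_b\le r'$.

Once $Z_b\ge2^jD$, further steps of total length $\ell$ multiply it by at least $(1+2^jD\ell)^{h/2}$. It therefore doubles within a length $4^{1/h}/(2^jD)+\max_b\Delta_b$. After $O(\ln T)$ doublings it exceeds $2\kappa$. The total length needed is at most
$$\frac{2\cdot4^{1/h}}{D}+O\Bigl(\frac{\ln T}{L}\Bigr)\ \le\ \frac{r-\tau}{2}+o(1),$$
whereas a length of at least $r-\tau-o(1)$ is available. This contradicts (16) and completes the proof of Theorem 10. ∎

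### 5.4 Examples

**Finite classes.** Here $A_T=|\Theta|\,T$. If the row sums of $H$ are all equal, then (11) determines $\tau$, and
$$V_T=\ln T+\ln\sum_{\theta'\in\Theta}H(\theta,\theta')+o(1).$$
For the vertices of the simplex the sum is $N-1$, in agreement with Section 3.2. For any two sources, $V_T=\ln(H(\theta,\theta')T)+o(1)$.

For the pair in (1), the log likelihood ratio is a multiple of a simple random walk. By Appendix A, $H$ is the product of the probabilities that this walk, stepping up with probability $p$, stays positive and that it stays nonnegative. These are $2p-1$ and $(2p-1)/p$, which proves (1). The saving over the Fixed Share guarantee $\ln(T+1)$ is unbounded as $p\to1/2$.

**All portfolios.** Lemma 8 gives $A_T\sim2Ta_T/(N+1)$. With Lemma 6 this proves (2), where $\tau_N$ is the explosion time for the Dirichlet$(\frac12,\dots,\frac12)$ prior. That prior has full support and $H$ vanishes on the diagonal, so $\tau_N>1$ by (11).

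**Discussion.** Restarting a universal code or portfolio gives $V_T\le\frac{N+1}2\ln T+O(1)$ (Hazan and Seshadhri, 2009; for related constructions see Shamir and Merhav, 1999, and Zhang et al., 2026). The leading coefficient matches the cost per block in the lower bound of Merhav (1993) for piecewise stationary sources. Those results leave an error of $o(\ln T)$, which Theorem 10 reduces to $o(1)$.

In both examples, one can start a copy of NML as a specialist at every time and weight it by its Shtarkov sum. The specialist bound is then $\ln A_T+o(1)$. Even this tuned bound exceeds the minimax value by $\ln\tau+o(1)$.

## 6. Conclusion

The optimality of Fixed Share is an instance of a general principle: a minimax adaptive algorithm is obtained from an eigenvector of the restart operator. The eigenvalue is governed by the cost of one switch, so adaptivity and tracking are of comparable difficulty. For memoryless sources and portfolios, the eigenvalue problem reduces in the limit to the differential equation (10).

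**Open problem.** We minimised a single bound over all intervals up to a known horizon. Adamskiy et al. (2016) describe all Pareto optimal guarantees $\phi(t_1,t_2)$ for the vertices of the simplex. We do not know the corresponding frontier for the whole simplex, nor a closed form for $\tau_N$.

## Appendix A. Locating a Change Point

We prove Lemma 9 using the Sparre Andersen identities (Feller, 1971, Section XII.7). For a random walk $S_n$ with i.i.d. real steps,
$$\Pr(S_n>0\ \forall n\ge1)=e^{-\sum_n\Pr(S_n\le0)/n},\qquad\Pr(S_n\le0\ \forall n\ge1)=e^{-\sum_n\Pr(S_n>0)/n}.$$

Given a *score* $\varphi:Y\to\mathbb R$, let $S_n:=\sum_{i\le n}\varphi(z_i)$, and put
$$\alpha_n:=\theta(S_1,\dots,S_n>0),\quad\beta_n:=\theta'(S_1,\dots,S_n\le0),\quad e_n:=\theta(S_n\le0)+\theta'(S_n>0).$$
Then $\alpha_n\beta_n$ decreases to $H^\varphi(\theta,\theta'):=\exp(-\sum_ne_n/n)$. Suppose that
$$\mathbb E_\theta e^{-\varphi/2}<\rho\quad\text{and}\quad\mathbb E_{\theta'}e^{\varphi/2}<\rho\qquad\text{for some }\rho<1. \tag{17}$$
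Markov's inequality gives $e_n\le2\rho^n$, and a union bound gives
$$0\le\alpha_n\beta_n-H^\varphi\le2\rho^{n+1}/(1-\rho). \tag{18}$$
Condition (17) is open in $(\theta,\theta')$, and $H^\varphi$ is continuous where it holds.

Fix $\theta\ne\theta'$. Let $\varphi_C$ be $\ln(\theta/\theta')$, with $\pm\infty$ replaced by $\pm C$ and with value $0$ where both probabilities vanish. As $C\to\infty$, both expectations in (17) tend to $\sum_y\sqrt{\theta(y)\theta'(y)}<1$. So (17) holds with a common $\rho$ for all large $C$.

Now fix $n$ and take $C$ large. A string of length at most $n$ that is possible under either source has positive score exactly when it is more likely under $\theta$. Hence $e_n=\omega_n$ for large $C$, and dominated convergence gives
$$H^{\varphi_C}(\theta,\theta')\to H(\theta,\theta'). \tag{19}$$
Likewise $\alpha_n$ and $\beta_n$ stabilise at values $\alpha_n^*$ and $\beta_n^*$. These are nonincreasing in $n$, and $\alpha_n^*\beta_n^*\to H$ by (18).

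**Proof of (a)** We have $\omega_n\le\bigl(\sum_y\sqrt{\theta(y)\theta'(y)}\bigr)^n$, so $H$ is positive and continuous off the diagonal. As a decreasing limit of continuous functions, it is upper semicontinuous everywhere. It is therefore continuous on the diagonal, where it vanishes.

Let $\theta\ne\theta'$, and classify $z\in Y^L$ by the smallest maximiser $s$ in $m_{\theta,\theta'}(z)$. A split with positive likelihood is the smallest maximiser exactly when two conditions hold. Every nonempty suffix of $z_{\le s}$ is more likely under $\theta$, and no prefix of $z_{>s}$ is. Hence
$$H_L=\sum_{s=0}^L\alpha_s^*\beta_{L-s}^*,$$
and $H_L/L\to H$. This limit also holds on the diagonal, where $H_L=1$.

Finally, $m_{\theta,\theta'}(zz')\le m_{\theta,\theta'}(z)\theta'(z')+\theta(z)m_{\theta,\theta'}(z')$, so $H_{2L}\le2H_L$. The convergence along powers of two is thus monotone, and by Dini's theorem it is uniform. ∎

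**Proof of (b)** Assume $\epsilon<1$. The set $\mathcal D:=\{H\ge\epsilon\}$ is compact and misses the diagonal. By (19) and continuity, it is covered by finitely many open sets, each carrying a score $\varphi$ with $H^\varphi>H-\epsilon/2$ throughout. Decreasing $\delta$ only strengthens the statement. So we may assume that every closed ball of radius $2\delta$ centred in $\mathcal D$ misses the diagonal and lies in one of these sets.

Let $k:=\lceil\epsilon L/10\rceil$. Let $\check\theta$ and $\hat\theta$ be the empirical distributions of the first and last $k$ symbols of $z$. If $(\check\theta,\hat\theta)$ is farther than $\delta$ from $\mathcal D$, put $z$ in $E_*$. Otherwise use these estimates to select a point of $\mathcal D$ within distance $\delta$, and a score $\varphi$ for the ball around that point. Put $z$ in $E_s$, where $s\in[k,L-k]$ is the smallest maximiser of $\sum_{k<i\le s}\varphi(z_i)$.

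Suppose that the source changes from $\theta$ to $\theta'$ after $s\in[k,L-k]$ symbols. By Hoeffding's inequality, both estimates are accurate to within $\delta$ with probability at least $1-4Ne^{-2k\delta^2}$. This is at least $1-e^{-cL}$ for a suitable $c>0$ and large $L$. If $\theta=\theta'$, accurate estimates put $z$ in $E_*$. This proves the first assertion.

If $(\theta,\theta')\in\mathcal D$, accurate estimates select a score with $H^\varphi(\theta,\theta')>H(\theta,\theta')-\epsilon/2$. The middle symbols are independent of the estimates, so $z\in E_s$ with conditional probability $\alpha_{s-k}\beta_{L-k-s}\ge H^\varphi$. For large $L$, the sum in (b) is therefore at least
$$(L-2k)(1-e^{-cL})(H-\epsilon/2)\ \ge\ L(H-\epsilon).$$
Outside $\mathcal D$ the required lower bound is negative, so it holds trivially. ∎

## Appendix B. Regularity of the Simplex

**Proof of Lemma 8** Let $p_\alpha$ be the mixture with the symmetric Dirichlet$(\alpha)$ prior. Put $\psi_\alpha(k):=\Gamma(k+\alpha)e^kk^{-k}$, with $0^0=1$. If $x\in Y^n$ has counts $n_1,\dots,n_N$, then
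$$\frac{p_\alpha(x)}{\bar p(x)}=\frac{\Gamma(N\alpha)}{\Gamma(\alpha)^N}\,\frac{\prod_i\psi_\alpha(n_i)}{\psi_{N\alpha}(n)}.$$
Stirling's formula gives $\psi_\alpha(k)\sim\sqrt{2\pi}\,k^{\alpha-1/2}$. So, uniformly in $x$ and for some $c_N>0$,
$$\frac{a_np_{1/2}(x)}{\bar p(x)}=(1+o(1))\prod_i\frac{\psi_{1/2}(n_i)}{\sqrt{2\pi}},\qquad\frac{a_np_{1/4}(x)}{\bar p(x)}\ge c_N\prod_i\Bigl(\frac{n+1}{n_i+1}\Bigr)^{1/4}. \tag{20}$$

The sequence $\psi_{1/2}(k)$ increases to $\sqrt{2\pi}$, because its logarithmic increment is $\ln(k+\frac12)-\int_k^{k+1}\ln t\,dt\ge0$. This proves the left inequality of (9), even with the integral taken over the whole simplex.

For the right inequality, take $\nu:=(1+\frac\epsilon2)\,\mathrm{Dir}(\frac12)+\frac\epsilon2\,\mathrm{Dir}(\frac14)$. Choose $k_0$ so that the first product in (20) exceeds $1/(1+\epsilon/4)$ when all counts are at least $k_0$. For such strings and large $n$, the first component of $\nu$ suffices. If some count is below $k_0$, the second bound in (20) is at least $c_N(n/k_0)^{1/4}$, so for large $n$ the second component suffices. ∎
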